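\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title[Accuracy of the reduction for $\e=0$]{Sharp error bounds for the $\e=0$ reduction of multiscale systems driven by L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification:} 60H10; 37D10, 70K70, 60G51.}
\thanks{{\it Keywords:} Slow-fast systems; L\'evy noise; random slow manifolds; lower bounds; nonlinear filtering.}

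\begin{document}

\begin{abstract}
We consider slow-fast systems with bounded Lipschitz interactions and a contracting fast equation. The fast noise is rotationally invariant and $\alpha$-stable. The slow noise is a centered L\'evy process with bounded jumps and scaling index $\beta\in(1,2]$. We replace the fast variable by its value on the random manifold for $\e=0$ and study the worst-case mean error of the slow variable on a finite time interval. First, if $\beta>1+2\alpha$ and there are at least two fast variables, its exact order is $\e^{(1+\alpha)/(\beta-\alpha)}$. Second, if $\beta<1+2\alpha$, its exact order is $\e$; for $\alpha>1/2$ this covers every centered slow noise with bounded jumps. Finally, the same orders hold for the reduced filter when only the slow variable is observed and estimated, with independent observation noise, and examples show that they are attained.
\end{abstract}

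\maketitle

\section{Introduction}

Let $(\Omega,\mathscr F,\mQ)$ be a probability space carrying a rotationally invariant $\alpha$-stable process $L^\alpha$ in $\mR^n$ and an independent L\'evy process $L$ in $\mR^m$. We study the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif u_t&=\e^{-1}\big(Au_t+U(u_t,v_t)\big)\dif t+\sigma_1\e^{-1/\alpha}\dif L^\alpha_t,\\
\dif v_t&=\big(Bv_t+V(u_t,v_t)\big)\dif t+\dif L_t,
\end{aligned}\right.
\end{equation}
where $\sigma_1\ne0$, the functions $U,V$ are bounded and Lipschitz, and the fast drift is contracting. If the slow variable is frozen at $y$, the fast equation has a stationary solution $\xi^y_{t/\e}$. The graph of $y\mapsto\xi^y_0$ is the random manifold for $\e=0$, and the corresponding reduced system is
\begin{equation}\label{red}
\hat u_t=\xi^{\hat v_t}_{t/\e},\qquad
\dif\hat v_t=\big(B\hat v_t+V(\hat u_t,\hat v_t)\big)\dif t+\dif L_t.
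\end{equation}
Unlike the exact invariant manifold, this graph is computed from the frozen equation alone. We ask how accurate (\ref{red}) is.

Random slow manifolds and their limits as $\e\to0$ were constructed by Schmalfu{\ss} and Schneider \cite{SS}. For Brownian fast noise and $L=0$, Wang and Roberts \cite{WR} showed that the error of (\ref{red}) is $O(\e)$. Related results were obtained in infinite dimensions by Fu, Liu and Duan \cite{FLD} and for stable noise by Yuan et al. \cite{YHLD}. Averaging is a different reduction, which discards the fast noise. For stable noises with $1<\alpha<2$ and sufficiently differentiable coefficients, Sun, Xie and Xie \cite{SXX} proved that it has strong order $1-1/\alpha$ and weak order $1$; see also \cite{Y}.

Filters on the exact manifold were studied in \cite{QZD,ZQD}. Qiao \cite{Q} treated (\ref{sys}) with $1<\alpha<2$ and a general slow L\'evy noise. In the section of \cite{Q} on $\e=0$, however, the slow noise is removed and the slow variable is frozen as well. The resulting bound \cite[Theorem 5.2]{Q} does not tend to zero on the original time scale. As \cite[Remark 5.3]{Q} points out, it gives neither a lower bound nor a filtering theorem. A constant cannot follow a moving slow variable, so we keep the manifold of \cite[Section 5]{Q} and, as in \cite{WR}, retain the slow equation.

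The slow noise is the main difficulty. Suppose that $L$ moves a distance of order $t^{1/\beta}$ in time $t$, so that $\beta=2$ in the Brownian case. Comparing the fast variables and using Gronwall's inequality, as one does for $L=0$, then gives only the error bound $O(\e^{1/\beta})$. We know of no better bound in the literature. Under the hypotheses of Subsection \ref{hyp}, we prove that the worst-case error has the exact order
\begin{equation}\label{kappa}
\e^\kappa,\qquad
\kappa:=\begin{cases}1,&\beta<1+2\alpha,\\[1mm]
\dfrac{1+\alpha}{\beta-\alpha},&\beta>1+2\alpha,\end{cases}
\end{equation}
where the lower bound in the second case requires $n\ge2$ (Theorem \ref{main}).

This has three consequences for the results of \cite{Q}. First, in the whole range of noises considered there, the reduction for $\e=0$ has order exactly one, with no smoothness beyond the Lipschitz condition. Second, this remains true for all $\alpha>1/2$, but fails for $\alpha<1/2$ when $n\ge2$ and the slow noise is Brownian. Third, the filter of (\ref{red}) does converge when the observation noise is independent (Theorem \ref{filt}). We also show that the gain over $\e^{1/\beta}$ is due to the fast noise: no bound that is uniform in $\sigma_1$ can improve on $\e^{1/\beta}$ in general (Remark \ref{sig}).

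We now describe the methods. For the lower bound we put into $U$ and $V$ a ripple of height and wavelength $r$, with crests along the flow lines of $A$. The fast law adapts to the ripple in time $\e r^\alpha$, while the slow noise shifts it by one wavelength in time $r^\beta$. When these times agree, the reduced drift is wrong by $r^{1+\alpha}$. For the upper bounds we use correctors, in the spirit of \cite{PV}, together with the dyadic argument of Young \cite{Yo} which underlies the sewing lemma \cite{G}; sewing was used for averaging in \cite{HL}. For Brownian slow noise this argument loses a logarithm. We remove it with a paraproduct decomposition \cite{B} and a forward-backward martingale argument in the manner of Lyons and Zheng \cite{LZ}.

Section \ref{pre} collects the hypotheses and the estimates for the fast equation. Section \ref{redsec} states the main theorem and isolates the bias of the reduced system. The lower bounds are proved in Section \ref{low} and the upper bounds in Section \ref{up}. Section \ref{filsec} deals with filtering, and Section \ref{con} lists what remains open.

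Positive constants $c,C$ may vary between formulas. Unless we say otherwise, they may depend on $A,B,\alpha,\sigma_1,T$, the law of $L$, the constants in the hypotheses and a bound for the initial values, but not on $\e$ or on the particular pair $(U,V)$.

\section{Preliminaries}\label{pre}

In this section we fix the setting and study the fast equation when the slow variable follows a given path.

\subsection{L\'evy processes and hypotheses}\label{hyp}

Let $0<\alpha\le2$. The process $L^\alpha$ is indexed by $\mR$, has independent increments, and satisfies
$\mE e^{i\la z,L^\alpha_t-L^\alpha_s\ra}=e^{-|t-s||z|^\alpha}$.
As in \cite{Q}, the process $L$ is centered and has bounded jumps. It may be degenerate or zero. We write $\mE e^{i\la z,L_t\ra}=e^{-t\psi(z)}$. The matrix $B$ is arbitrary, the initial value $(u_0,v_0)$ is deterministic, $T>0$ is fixed and $0<\e\le1\wedge T$. We use the following hypotheses, in which $\gamma,\ell,M>0$ and $\beta\in(1,2]$.

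\begin{itemize}
\item[$(\mathbf H_1)$] $\la Ax,x\ra\le-\gamma|x|^2$ for all $x\in\mR^n$.
\item[$(\mathbf H_2)$] $U$ and $V$ are bounded by $M$ and are $\ell$-Lipschitz in each of their two variables, where $\lambda:=\gamma-\ell>0$.
\item[$(\mathbf H_3)$] $\mQ(\sup_{s\le t}|L_s|>r)\le C_0\,tr^{-\beta}$ for all $t,r>0$.
\item[$(\mathbf H_4)$] There are a unit vector $\mathbf e$ and $c_0>0$ with $\re\psi(q\mathbf e)\ge c_0q^\beta$ for all $q\ge1$.
\end{itemize}

Hypotheses $(\mathbf H_1)$ and $(\mathbf H_2)$ are taken from \cite{Q} and are always in force. By Doob's inequality, $(\mathbf H_3)$ always holds with $\beta=2$. Hypothesis $(\mathbf H_4)$ is used only for lower bounds. It holds with $\beta=2$ if $L$ has a nonzero Gaussian part. Both $(\mathbf H_3)$ and $(\mathbf H_4)$ hold for a rotationally invariant $\beta$-stable process whose large jumps have been removed.

\subsection{The fast equation along a path}

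Put $S_s:=\sigma_1\e^{-1/\alpha}L^\alpha_{\e s}$ and $\zeta_s:=\int_{-\infty}^se^{A(s-r)}\dif S_r$. Their laws do not depend on $\e$, and $\zeta$ is stationary with finite moments of all orders less than $\alpha$.

A {\it path} is a bounded c\`adl\`ag function $\eta:\mR\to\mR^m$. We identify a point $y$ with the constant path, and write $U_y:=U(\cdot,y)$ and $V_y:=V(\cdot,y)$. Let $X^\eta_{s,t}$ be the flow of
\begin{equation}\label{fast}
\dif X_t=\big(AX_t+U_{\eta_t}(X_t)\big)\dif t+\dif S_t,
\end{equation}
and let $P^\eta_{s,t}f(x):=\mE f(X^\eta_{s,t}(x))$. By $(\mathbf H_1)$ and $(\mathbf H_2)$, the map $X^\eta_{s,t}$ is $e^{-\lambda(t-s)}$-Lipschitz. Since $\ell<\gamma$, the equation
$$
\xi^\eta_s=\zeta_s+\int_{-\infty}^se^{A(s-r)}U_{\eta_r}(\xi^\eta_r)\dif r
$$
has a unique solution. It solves (\ref{fast}) on $\mR$, and
\begin{equation}\label{xi}
|\xi^\eta_s-\zeta_s|\le\frac M\gamma,\qquad
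|\xi^\eta_s-\xi^{\eta'}_s|\le\ell\int_0^\infty e^{-\lambda t}|\eta_{s-t}-\eta'_{s-t}|\dif t.
\end{equation}
In the notation of \cite{Q}, $\xi^y_0=\check F^0(\omega,y)+\zeta(\omega_1)$. Let $\mu^\eta_s$ be the law of $\xi^\eta_s$; for a constant path we write $\mu^y$. The semigroup and the stationary law for $U=0$ are denoted by $P^\circ_t$ and $\mu^\circ$.

Gradient estimates of the following type are known \cite{Z,WW}. We include a proof because the uniformity of the constant matters. Set
$$
k(t):=t^{-1/\alpha}e^{-\lambda t/2}.
$$

\begin{lemma}\label{grad}
For every path $\eta$, every $t>0$ and every bounded continuous $f$,
$$
\Lip(P^\eta_{s,s+t}f)\le\min\big\{e^{-\lambda t}\Lip(f),\ Ck(t)\|f\|_\infty\big\}.
$$
\end{lemma}
\begin{proof}
The first bound follows from the contraction of the flow. Using it on the first half of the interval, we need only prove the second bound with $t^{-1/\alpha}$ in place of $k(t)$.

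Replace $S$ by its step approximation on a grid. The solution at the final time converges as the mesh tends to zero. It is given by a chain $X_i=F_i(X_{i-1})+\Delta_iS$ with deterministic $1$-Lipschitz maps $F_i$. The process $S$ is a Brownian motion run by an independent $\alpha/2$-stable clock, which is linear if $\alpha=2$. Given the clock, the $\Delta_iS$ are independent with laws $N(0,\tau_iI)$. The sum $\tau:=\sum\tau_i$ satisfies $\mE\tau^{-1/2}=Ct^{-1/\alpha}$.

Run two chains from $x$ and $x'$ with the same noise. At step $i$, move the second one towards the first by $|x-x'|\tau_i/\tau$, or by their distance if that is smaller. These shifts are predictable, and the chains agree at the end. The relative entropy of the shifted noise with respect to the original noise is at most $|x-x'|^2/(2\tau)$. By Pinsker's inequality, the conditional expectations of $f$ for the two starting points differ by at most $\|f\|_\infty|x-x'|\tau^{-1/2}$. Averaging over the clock ends the proof.
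\end{proof}

For $\alpha<1$ we shall often use
\begin{equation}\label{int}
\int_0^\infty\min\{1,rt^{-1/\alpha}\}\dif t=\frac{r^\alpha}{1-\alpha}.
\end{equation}

For the rest of this section, $U$ and $V$ are smooth with bounded derivatives. Let $f$ be a $C^1$ function with bounded gradient and at most logarithmic growth. Since the noise is additive, $r\mapsto f(X^{\eta'}_{r,t}(X^\eta_{s,r}(x)))$ is absolutely continuous. Differentiating it and taking expectations gives Duhamel's formula
\begin{equation}\label{D1}
P^\eta_{s,t}f-P^{\eta'}_{s,t}f=\int_s^tP^\eta_{s,r}\la U_{\eta_r}-U_{\eta'_r},\nabla P^{\eta'}_{r,t}f\ra\dif r.
\end{equation}
Integrating against $\mu^\eta_s$, letting $s\to-\infty$ and using (\ref{xi}), we get
\begin{equation}\label{D2}
(\mu^\eta_t-\mu^{\eta'}_t)(f)=\int_{-\infty}^t\mu^\eta_r\big(\la U_{\eta_r}-U_{\eta'_r},\nabla P^{\eta'}_{r,t}f\ra\big)\dif r.
\end{equation}
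The same formula holds with $(\mu^\circ,0,P^\circ)$ in place of $(\mu^{\eta'},U_{\eta'},P^{\eta'})$.

\subsection{Correctors}

Quantities that are linear in $V$ are treated one component at a time, so we regard $V$ as scalar. Set $G_y:=V_y-\mu^y(V_y)$. For an eventually constant path, define
$$
\phi^\eta_s:=\int_s^\infty P^\eta_{s,t}G_{\eta_t}\dif t.
$$
Since $|P^y_{0,t}G_y(x)|\le\mE\min\{2M,\ell e^{-\lambda t}|x-\xi^y_0|\}$, the integral converges and has at most logarithmic growth. Moreover $\|\nabla\phi^\eta_s\|_\infty\le\ell/\lambda$. For a constant path we write $\phi^y$, and then $\mu^y(\phi^y)=0$.

By (\ref{D1}) and Fubini's theorem, the function $g=\phi^\eta_s-\phi^{\eta'}_s$ satisfies
\begin{equation}\label{diff}
\begin{gathered}
g(x)-g(x')=\int_s^\infty\big(P^\eta_{s,r}f_r(x)-P^\eta_{s,r}f_r(x')\big)\dif r,\\
f_r:=G_{\eta_r}-G_{\eta'_r}+\la U_{\eta_r}-U_{\eta'_r},\nabla\phi^{\eta'}_r\ra,\qquad
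\|f_r\|_\infty\le C|\eta_r-\eta'_r|.
\end{gathered}
\end{equation}
Lemma \ref{grad} gives the absolute convergence needed here. If the two paths eventually coincide, the same computation gives $g=\int_s^\infty P^\eta_{s,r}f_r\dif r$.

The next lemma pairs a change of the past with a change of the future. The threshold $\alpha=1/2$ enters here, because $k(t+t')$ is integrable on $(0,\infty)^2$ exactly when $\alpha>1/2$.

\begin{lemma}\label{pair}
Let $\eta,\eta',\vartheta,\vartheta'$ be paths, the last two eventually constant. Put
$d_-(t):=|\eta_{s-t}-\eta'_{s-t}|$, $d_+(t):=|\vartheta_{s+t}-\vartheta'_{s+t}|$ and
$\Lambda:=(\mu^\eta_s-\mu^{\eta'}_s)(\phi^\vartheta_s-\phi^{\vartheta'}_s)$. Then
\begin{equation}\label{P1}
|\Lambda|\le C\int_0^\infty\!\!\int_0^\infty k(t+t')\,d_-(t)\,d_+(t')\,\dif t\,\dif t'.
\end{equation}
If $\alpha<1/2$, then also
\begin{equation}\label{P2}
|\Lambda|\le C\|d_-\|_\infty\|d_+\|_\infty^{2\alpha}.
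\end{equation}
\end{lemma}
\begin{proof}
Let $g:=\phi^\vartheta_s-\phi^{\vartheta'}_s$. By (\ref{D2}),
$$
|\Lambda|\le\ell\int_0^\infty d_-(t)\Lip(P^{\eta'}_{s-t,s}g)\dif t.
$$
Apply (\ref{diff}), and then Lemma \ref{grad} for the path equal to $\eta'$ before $s$ and to $\vartheta$ from $s$ on. This gives
\begin{equation}\label{P3}
\Lip(P^{\eta'}_{s-t,s}g)\le C\int_0^\infty k(t+t')d_+(t')\dif t',
\end{equation}
which proves (\ref{P1}).

Now let $\alpha<1/2$. Differentiate the definition of $\phi^\vartheta_s$ and insert the linear equation for the Jacobian of the flow. By the Markov property,
$$
\nabla\phi^\vartheta_s=P^\vartheta_{s,s+1}\nabla\phi^\vartheta_{s+1}
+\int_s^{s+1}P^\vartheta_{s,r}\big[\nabla V_{\vartheta_r}+(A+\nabla U_{\vartheta_r})^*\nabla\phi^\vartheta_r\big]\dif r.
$$
The operators on the right act on functions bounded by $C$. So Lemma \ref{grad} and (\ref{int}) yield
\begin{equation}\label{hol}
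|\nabla\phi^\vartheta_s(x+z)-\nabla\phi^\vartheta_s(x)|\le C|z|^\alpha.
\end{equation}
Put $d:=\|d_+\|_\infty$. In the same way (\ref{diff}) gives $|g(x+z)-g(x)|\le Cd|z|^\alpha$. Together with (\ref{hol}), this implies $|\la\nabla g(x),z\ra|\le Cd|z|^\alpha+C|z|^{1+\alpha}$. Taking $|z|=d$, we find $\Lip(g)\le Cd^\alpha$. With (\ref{P3}) it follows that
$$
\Lip(P^{\eta'}_{s-t,s}g)\le C\min\{d^\alpha,\,d\,t^{1-1/\alpha}\}.
$$
The integral of the right side over $t>0$ is $Cd^{2\alpha}$, which proves (\ref{P2}).
\end{proof}

\section{The reduced system for $\e=0$}\label{redsec}

In this section we state the main theorem and show that the error is governed by a deterministic functional of the slow path.

\subsection{The main theorem}

By (\ref{xi}), the drift in (\ref{red}) is uniformly Lipschitz in $\hat v$. Hence (\ref{red}) has a unique pathwise solution for every initial value. With $\hat v_0=v_0$, define
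$$
\sE(\e):=\sup_{(U,V)}\ \mE\sup_{t\le T}|v_t-\hat v_t|,
$$
where the supremum is over all pairs satisfying $(\mathbf H_2)$ with the given $\ell$ and $M$.

\begin{theorem}\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. The following statements hold for all sufficiently small $\e$.
\begin{itemize}
\item[(i)] If $\beta<1+2\alpha$, then $c\e\le\sE(\e)\le C\e$. In particular, for $\alpha>1/2$ this holds for every centered $L$ with bounded jumps.
\item[(ii)] If $\beta>1+2\alpha$, then $\sE(\e)\le C\e^{\frac{1+\alpha}{\beta-\alpha}}$. If moreover $n\ge2$ and $(\mathbf H_4)$ holds, then
$$
\sE(\e)\ge c\,\e^{\frac{1+\alpha}{\beta-\alpha}}.
$$
\item[(iii)] If $\beta=1+2\alpha$, then $c\e\le\sE(\e)\le C_\theta\e^\theta$ for every $\theta<1$.
\end{itemize}
\end{theorem}

The proof works with the residual
$$
R_t:=\int_0^t\big[V(u_s,v_s)-V(\xi^{v_s}_{s/\e},v_s)\big]\dif s.
$$
Indeed, $v$ solves the reduced equation with the additional forcing $\dif R_t$. Gronwall's inequality gives
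\begin{equation}\label{G1}
\sup_{t\le T}|v_t-\hat v_t|\le C\sup_{t\le T}|R_t|\qquad\text{if }\hat v_0=v_0.
\end{equation}
Subtracting the two equations on $[T/2,T]$ gives, for {\it every} solution $\hat v$ of (\ref{red}),
\begin{equation}\label{G2}
|R_T-R_{T/2}|\le C\sup_{T/2\le t\le T}|v_t-\hat v_t|.
\end{equation}
Likewise $|R_T|\le C\sup_{t\le T}|v_t-\hat v_t|$.

Mollification preserves $(\mathbf H_2)$, and for fixed $\e$ the corresponding processes $v,\hat v$ converge uniformly. We therefore assume until the end of Section \ref{up} that $U,V$ are smooth with bounded derivatives.

\subsection{The bias}

Put $N:=T/\e$, $\check v_s:=v_{(\e s\vee0)\wedge T}$ and $\check L_s:=L_{(\e s\vee0)\wedge T}$. The path $\check v-\check L$ is $K\e$-Lipschitz, where $K:=C(1+\sup_{t\le T}|L_t|)$ has all moments. For a deterministic path set
$$
\Gamma_s(\eta):=\mu^\eta_s(G_{\eta_s})=(\mu^\eta_s-\mu^{\eta_s})(V_{\eta_s}).
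$$
Although $\check v$ depends on the fast noise, the next lemma shows that it may be inserted into this functional.

\begin{lemma}\label{bias}
For every $\alpha\in(0,2]$,
$$
\mE\sup_{t\le T}\Big|R_t-\e\int_0^{t/\e}\Gamma_s(\check v)\dif s\Big|\le C\e.
$$
\end{lemma}
\begin{proof}
For a deterministic path and $a\le s$, put
$$
g^\eta:=P^\eta_{a,s}V_{\eta_s},\qquad
\Theta_{a,s}(\eta):=g^\eta(\xi^\eta_a)-\mu^\eta_a(g^\eta),\qquad
\Psi_{a,s}(\eta):=\Theta_{a,s}(\eta)-\Theta_{a,s}(\eta_s),
$$
where $\eta_s$ in the last term is a constant path. For $a>s$ let $\Psi_{a,s}:=\Psi_{s,s}$. Then $\Psi_{a,s}(\eta)$ is a martingale in $a$ for the increments of $S$, and it vanishes on constant paths. Also
$$
\Psi_{s,s}(\eta)=V(\xi^\eta_s,\eta_s)-V(\xi^{\eta_s}_s,\eta_s)-\Gamma_s(\eta).
$$
We have $|u_{\e s}-\xi^{\check v}_s|\le e^{-\lambda s}|u_0-\xi^{v_0}_0|$ for $0\le s\le N$, and $V$ is bounded. So replacing $u_{\e s}$ by $\xi^{\check v}_s$ changes $R$ by at most $C\e\log(2+|u_0-\xi^{v_0}_0|)$. It remains to prove
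\begin{equation}\label{goal}
\mE\sup_{t\le N}\Big|\int_0^t\Psi_{s,s}(\check v)\dif s\Big|\le C.
\end{equation}

Let $\|\eta\|_s:=\sup_{t\ge0}e^{-\lambda t/2}|\eta_{s-t}|$, $\theta:=\alpha/3$ and $c_1:=\theta\lambda/2$. We claim that, for $a\le s+1$,
\begin{equation}\label{Psi}
|\Psi_{a,s}(\eta)-\Psi_{a,s}(\eta')|\le Ce^{-c_1(s-a)}(1+|\zeta_{a\wedge s}|)^\theta\|\eta-\eta'\|_s.
\end{equation}
It suffices to prove this for $\Theta_{a,s}$ with $a\le s$. Note that $\Theta_{a,s}(\eta)$ is the average of $g^\eta(\xi^\eta_a)-g^\eta(\tilde\xi^\eta_a)$ over an independent copy $\tilde\xi$. By (\ref{xi}) and $\Lip(g^\eta)\le\ell e^{-\lambda(s-a)}$, changing $\eta$ to $\eta'$ in the two arguments costs at most $Ce^{-\lambda(s-a)/2}\|\eta-\eta'\|_s$. Next, by (\ref{D1}),
$$
g^\eta-g^{\eta'}=P^\eta_{a,s}(V_{\eta_s}-V_{\eta'_s})+\int_a^sP^\eta_{a,r}h_r\dif r,\qquad
\|h_r\|_\infty\le Ce^{-\lambda(s-r)/2}\|\eta-\eta'\|_s.
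$$
Lemma \ref{grad} and the inequality $1\wedge z\le z^\theta$ give
$$
|P^\eta_{a,r}f(x)-P^\eta_{a,r}f(x')|\le C\|f\|_\infty e^{-c_1(r-a)}(1+|x-x'|)^\theta.
$$
Since $c_1<\lambda/2$, integrating in $r$ and averaging over $\tilde\xi$ proves (\ref{Psi}).

Let $\mathscr G_a$ be generated by all of $L$ and by the increments of $S$ before time $a$. The path
$$
\eta^{[a]}_s:=\check v_{s\wedge a}+\check L_s-\check L_{s\wedge a}
$$
is $\mathscr G_a$-measurable. It satisfies $\|\eta^{[a]}-\eta^{[a-1]}\|_s\le K\e$ and
\begin{equation}\label{Y}
\|\eta^{[a]}-\eta^{[a]}_s\|_s\le Y_s:=\sup_{t\ge0}e^{-\lambda t/2}\big(|\check L_s-\check L_{s-t}|+K\e t\big).
\end{equation}
Here $Y_s$ is independent of $\zeta$, and $\mE Y_s^2\le C\e$ by Doob's inequality. For integers $0\le j\le N-1$ and $i\ge0$, put $a:=j+1-i$ and
\begin{align*}
E_{j,i}&:=\int_j^{j+1}\big[\Psi_{a,s}(\eta^{[a]})-\Psi_{a,s}(\eta^{[a-1]})\big]\dif s,\\
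M_{j,i}&:=\int_j^{j+1}\big[\Psi_{a,s}(\eta^{[a-1]})-\Psi_{a-1,s}(\eta^{[a-1]})\big]\dif s.
\end{align*}
By (\ref{Psi}) and (\ref{Y}), the telescoping sum $\sum_{i\ge0}(E_{j,i}+M_{j,i})$ converges to $\int_j^{j+1}\Psi_{s,s}(\check v)\dif s$. Since $2\theta<\alpha$, the same estimates give
$$
\mE|E_{j,i}|\le C\e e^{-c_1i},\qquad \mE M_{j,i}^2\le C\e e^{-2c_1i}.
$$
For fixed $i$, the $M_{j,i}$ are martingale differences with respect to $(\mathscr G_{j+1-i})_j$. Hence the maximal partial sum over $j$ of $E_{j,i}+M_{j,i}$ has expectation at most $Ce^{-c_1i}(N\e+\sqrt{N\e})$. We sum over $i$ and bound the last incomplete interval by $4M$. This proves (\ref{goal}).
\end{proof}

\section{Lower bounds}\label{low}

In this section we prove the lower bounds of Theorem \ref{main} and show that the fast noise is needed for the upper bounds.

\subsection{An oscillating family}\label{fam}

Let $n\ge2$ and $\alpha<1$. The law $\mu^\circ$ has an integrable characteristic function, hence a continuous density. Choose $x_0\ne0$ where this density is positive. Since $Ax_0\ne0$ and $n\ge2$, the flow-box theorem gives a ball $O$ around $x_0$ and a function $h\in C_c^\infty(\mR^n)$ with
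$$
\nabla h\ne0,\qquad \la Ax,\nabla h(x)\ra=0\qquad\text{on }O.
$$
Take $\chi\in C_c^\infty(O)$ with $\chi(x_0)\ne0$, and unit vectors $\mathbf e,\mathbf e'\in\mR^m$. For $0<r\le1$ define
\begin{equation}\label{ripple}
\begin{aligned}
U^r(x,y)&:=c_*r\chi(x)\sin\Big(\frac{h(x)-\la\mathbf e,y\ra}r\Big)\nabla h(x),\\
V^r(x,y)&:=c_*r\chi(x)\cos\Big(\frac{h(x)-\la\mathbf e,y\ra}r\Big)\mathbf e'.
\end{aligned}
\end{equation}
For a small fixed $c_*>0$, all these pairs satisfy $(\mathbf H_2)$. We identify $V^r$, $\Gamma$ and $R$ with their components along $\mathbf e'$. Set
$$
\Upsilon(\tau):=\frac{c_*^2}2\int\chi^2|\nabla h|^2e^{-\tau|\sigma_1\nabla h|^\alpha}\dif\mu^\circ,\qquad\tau>0.
$$
This function is positive and integrable. The point of the construction is that the leading part of the bias has the same sign for every path.

\begin{lemma}\label{form}
For the pair (\ref{ripple}), as $r\to0$,
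$$
\Gamma_s(\eta)=r^{1+\alpha}\left[\int_0^\infty\Upsilon(\tau)\Big(1-\cos\frac{\la\mathbf e,\eta_s-\eta_{s-r^\alpha\tau}\ra}r\Big)\dif\tau+o(1)\right],
$$
uniformly over all $s$ and all paths $\eta$.
\end{lemma}
\begin{proof}
We drop the superscript $r$. Put $\|f\|_{(r)}:=r^{-1}\|f\|_\infty+\Lip(f)$ and $q(t):=\min\{1,rt^{-1/\alpha}\}$. Lemma \ref{grad} gives $\Lip(P^\circ_tf)\le Cq(t)\|f\|_{(r)}$. By (\ref{D2}),
\begin{equation}\label{f1}
(\mu^\eta_s-\mu^\circ)(f)=\int_0^\infty\mu^\eta_{s-t}\big(\la U_{\eta_{s-t}},\nabla P^\circ_tf\ra\big)\dif t.
\end{equation}
Since $\|U\|_\infty\le Cr$, it follows from (\ref{int}) that
\begin{equation}\label{f2}
|(\mu^\eta_s-\mu^\circ)(f)|\le Cr^{1+\alpha}\|f\|_{(r)}.
\end{equation}

The norms $\|\cdot\|_{(r)}$ of $U_y$, $V_y$ and $r\nabla V_y$ are bounded by $C$, and $\nabla P^\circ_t=e^{A^*t}P^\circ_t\nabla$. Therefore
$$
\|\la U_{y'},\nabla P^\circ_tV_y\ra\|_{(r)}\le Cq(t).
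$$
Use (\ref{f1}) with $f=V_{\eta_s}$, once for $\eta$ and once for the constant path $\eta_s$. By (\ref{f2}), the measures on the right can be replaced by $\mu^\circ$ at a total cost of $Cr^{1+\alpha}\int q=O(r^{1+2\alpha})$. Subtracting the two formulas, we obtain
\begin{equation}\label{f3}
\Gamma_s(\eta)=\int_0^\infty\mu^\circ\big(\la U_{\eta_{s-t}}-U_{\eta_s},\nabla P^\circ_tV_{\eta_s}\ra\big)\dif t+O(r^{1+2\alpha}).
\end{equation}

Fix $\tau>0$ and let $t=r^\alpha\tau$. We have $P^\circ_tf(x)=\mE f(e^{At}x+Z_t)$ with $Z_t:=\int_0^te^{A(t-s)}\dif S_s$, and $Z_t/r$ converges in law to the symmetric variable $S_\tau-S_0$. For $x$ in the support of $\chi$ and small $r$, the choice of $h$ gives $h(e^{At}x)=h(x)$. Hence
$$
h(e^{At}x+Z_t)=h(x)+\la\nabla h(x),Z_t\ra+O(t|Z_t|+|Z_t|^2).
$$
The remainder divided by $r$ tends to zero in probability. Consequently, uniformly in such $x$ and in $y$,
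$$
\nabla P^\circ_tV_y(x)=-c_*\chi(x)e^{-\tau|\sigma_1\nabla h(x)|^\alpha}\sin\Big(\frac{h(x)-\la\mathbf e,y\ra}r\Big)\nabla h(x)+o(1).
$$
Take the scalar product with $U_{y'}$, use $2\sin a\sin b=\cos(a-b)-\cos(a+b)$, and integrate against $\mu^\circ$. Since $\nabla h\neq0$ on $O$, the map $h$ sends absolutely continuous measures on $O$ to absolutely continuous measures on $\mR$. By the Riemann--Lebesgue lemma, the term with phase $2h/r$ is $o(r)$, uniformly in $y,y'$. Thus
$$
\mu^\circ\big(\la U_{y'},\nabla P^\circ_tV_y\ra\big)=-r\Upsilon(\tau)\cos\frac{\la\mathbf e,y-y'\ra}r+o(r).
$$
Finally, substitute $t=r^\alpha\tau$ in (\ref{f3}). The integrand is bounded by $Cr\min\{1,\tau^{-1/\alpha}\}$. Dominated convergence, applied to the supremum over $y,y'$ of the error, ends the proof.
\end{proof}

\begin{theorem}\label{lower}
Assume $(\mathbf H_1)$, $(\mathbf H_4)$, $n\ge2$ and $\beta>1+2\alpha$. Take the pair (\ref{ripple}), with $\mathbf e$ from $(\mathbf H_4)$ and
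$$
\tfrac12\e^{1/(\beta-\alpha)}\le r\le\e^{1/(\beta-\alpha)}.
$$
Then, for all small $\e$,
\begin{equation}\label{lowR}
\mE\la\mathbf e',R_T-R_{T/2}\ra\ge c\,\e^{\frac{1+\alpha}{\beta-\alpha}}.
\end{equation}
Consequently, every solution of (\ref{red}) satisfies
$$
\mE\sup_{T/2\le t\le T}|v_t-\hat v_t|\ge c\,\e^{\frac{1+\alpha}{\beta-\alpha}},
$$
even if its initial value depends on the whole future of both noises.
\end{theorem}
\begin{proof}
We have $r^\beta\le\e r^\alpha\le4r^\beta$. Let $s\in[N/2,N]$ and $0<\tau\le1$. By $(\mathbf H_4)$,
$$
\Big|\mE\exp\Big\{\frac ir\la\mathbf e,\check L_s-\check L_{s-r^\alpha\tau}\ra\Big\}\Big|
=e^{-\e r^\alpha\tau\re\psi(\mathbf e/r)}\le e^{-c_0\tau}.
$$
Replacing $\check L$ by $\check v$ changes the phase by at most $4Kr^{\beta-1}$, which tends to zero in mean. The integrand in Lemma \ref{form} is nonnegative, so we may discard $\tau>1$. We obtain
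$$
\mE\,\Gamma_s(\check v)\ge r^{1+\alpha}\Big[\int_0^1\Upsilon(\tau)(1-e^{-c_0\tau})\dif\tau-o(1)\Big].
$$
By Lemma \ref{bias}, the left side of (\ref{lowR}) is at least $cr^{1+\alpha}-C\e$. Since $\beta>1+2\alpha$, we have $\e=o(r^{1+\alpha})$. This proves (\ref{lowR}), and (\ref{G2}) gives the last assertion.
\end{proof}

\subsection{Examples for every $\alpha$}

The bound $\sE(\e)\ge c\e$ needs only the initial layer. Take $U=0$ and $V=-c_*(\mathcal A\varphi)(x)\mathbf e'$, where $\mathcal A$ is the generator of $P^\circ$ and $\varphi\in C_c^\infty(\mR^n)$ satisfies $\varphi(u_0)\ne\mu^\circ(\varphi)$. For small $c_*$ this pair satisfies $(\mathbf H_2)$. Dynkin's formula gives
$$
\e^{-1}\mE R_T=c_*\big(\varphi(u_0)-P^\circ_N\varphi(u_0)\big)\mathbf e',
$$
which has a nonzero limit. With Theorem \ref{lower}, this proves all the lower bounds of Theorem \ref{main}.

In the next example the slow noise keeps producing an error after the initial layer. We write $y^i$ for coordinates and $\mathbf e_i$ for the standard basis.

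\begin{proposition}\label{rot}
Let $0<\alpha\le2$, $n,m\ge2$, $A=-I$ and $B=0$, and assume $(\mathbf H_4)$ with $\mathbf e=\mathbf e_1$. For $0<r\le1$ and a small fixed $c_*>0$, take
\begin{align*}
U(y)&:=c_*r\big(\cos(y^1/r),\sin(y^1/r),0,\dots,0\big),\\
V(x,y)&:=-c_*r\sum_{i=1}^2\cos\Big(\frac{x^i-U^i(y)}r\Big)\mathbf e_2.
\end{align*}
Then $(\mathbf H_2)$ holds, and
$$
\mE\la\mathbf e_2,R_T-R_{T/2}\ra\ge c\,e^{-|\sigma_1/r|^\alpha/\alpha}\,r\min\{1,\e r^{-\beta}\}-Ce^{-c/\e}.
$$
The constants are uniform in $r$ and for $\sigma_1$ in bounded sets.
\end{proposition}
\begin{proof}
The functions $U,V$ and their first derivatives are $O(c_*)$, which gives $(\mathbf H_2)$. For $s\in[N/2,N]$ we may replace $u_{\e s}$ by $\xi^{\check v}_s$ in $V$, at a mean cost of $Ce^{-c/\e}$. Identify the first two fast coordinates with $\mathbb C$. Then $\xi^y_s=\zeta_s+U(y)$ and $\xi^{\check v}_s=\zeta_s+U(\check v_s)+r\rho_s$, where
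$$
\rho_s=c_*e^{i\check v^1_s/r}(I_s-1),\qquad I_s:=\int_0^\infty e^{-t}e^{-i(\check L^1_s-\check L^1_{s-t})/r}\dif t.
$$
The variable $\rho_s$ is independent of $\zeta_s$, and $|\rho_s|\le2c_*\le1$. Each coordinate of $\zeta_s$ is symmetric, with $\mE\cos(\zeta^j_s/r)=e^{-|\sigma_1/r|^\alpha/\alpha}$. Therefore
\begin{align*}
\mE\la\mathbf e_2,V(\xi^{\check v}_s,\check v_s)-V(\xi^{\check v_s}_s,\check v_s)\ra
&=c_*re^{-|\sigma_1/r|^\alpha/\alpha}\sum_{j=1}^2\mE(1-\cos\rho^j_s)\\
&\ge cre^{-|\sigma_1/r|^\alpha/\alpha}\,\mE|I_s-1|^2.
\end{align*}
Up to an error $2e^{-s}$, the variable $I_s$ has the law of $I:=\int_0^\infty e^{-t-iL^1_{\e t}/r}\dif t$. With $z:=\e\psi(-\mathbf e_1/r)$, direct integration gives $\mE I=(1+z)^{-1}$ and $\mE|I|^2=\re\frac1{1+z}$. Hence
$$
\mE|I-1|^2=1-\re\frac1{1+z}\ge\frac{\re z}{1+\re z}\ge c\min\{1,\e r^{-\beta}\}.
$$
Integration in time ends the proof.
\end{proof}

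\begin{remark}\label{sig}
With $r=1$ we get a fixed analytic system for which, by (\ref{G2}), no initial value in (\ref{red}) gives an error $o(\e)$ on $[T/2,T]$. For $0<|\sigma_1|\le1$, the choice $r=\max\{|\sigma_1|,\e^{1/\beta}\}$ gives, for small $\e$,
$$
\sE(\e)\ge c\min\big\{\e^{1/\beta},\ \e|\sigma_1|^{1-\beta}\big\}
$$
with $c$ independent of $\sigma_1$. So in this setting an estimate that is uniform in $\sigma_1$ cannot be better than $\e^{1/\beta}$.
\end{remark}

\section{Upper bounds}\label{up}

In this section we prove that the lower bounds have the right order. By (\ref{G1}) and Lemma \ref{bias}, we have to estimate
$$
\mathcal B:=\mE\sup_{t\le N}\Big|\int_0^t\Gamma_s(\check v)\dif s\Big|,
$$
since the mean error is at most $C\e(1+\mathcal B)$.

\subsection{A splitting identity}

Set $Q(y,z):=\mu^y(\phi^z)=(\mu^y-\mu^z)(\phi^z)$. By (\ref{xi}),
\begin{equation}\label{Q1}
|Q(y,z)|\le C(1\wedge|y-z|).
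\end{equation}
For a path $\eta$ and $I=[a,b]$, let $\eta^I_s:=\eta_{(s\vee a)\wedge b}$, and define
$$
J_I:=\int_a^\infty\Gamma_s(\eta^I)\dif s=\mu^{\eta_a}(\phi^{\eta^I}_a),\qquad D_I:=J_I-Q(\eta_a,\eta_b).
$$
Let $s$ be the midpoint of $I$ and $I^-,I^+$ its closed halves. Write $\delta J_I:=J_I-J_{I^-}-J_{I^+}$, and define $\delta D_I$ in the same way. With $\mu:=\mu^{\eta^I}_s$ and $\phi:=\phi^{\eta^I}_s$, the Markov property gives $J_I-J_{I^-}=\mu(\phi-\phi^{\eta_s})$ and $J_{I^+}=\mu^{\eta_s}(\phi-\phi^{\eta_s})$. Also
$$
Q(\eta_a,\eta_b)-Q(\eta_a,\eta_s)-Q(\eta_s,\eta_b)=(\mu^{\eta_a}-\mu^{\eta_s})(\phi^{\eta_b}-\phi^{\eta_s}).
$$
Therefore
\begin{align}
\delta J_I&=(\mu-\mu^{\eta_s})(\phi-\phi^{\eta_s}),\label{dJ}\\
\delta D_I&=(\mu-\mu^{\eta_a})(\phi-\phi^{\eta_s})+(\mu^{\eta_a}-\mu^{\eta_s})(\phi-\phi^{\eta_b}).\label{dD}
\end{align}
All three products have the form treated in Lemma \ref{pair}.

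\begin{lemma}\label{base}
Let $d$ be the oscillation of $\eta$ on $I$. Then $|D_I|\le C|I|d$. If $\alpha<1/2$, then $|D_I|\le C|I|d^{1+\alpha}$.
\end{lemma}
\begin{proof}
We have $D_I=\mu^{\eta_a}(\phi^{\eta^I}_a-\phi^{\eta_b})$, and the paths $\eta^I$ and $\eta_b$ coincide after $b$. By the formula following (\ref{diff}),
$$
D_I=\int_a^b\mu^{\eta^I}_r(f_r)\dif r,\qquad f_r=G_{\eta_r}-G_{\eta_b}+\la U_{\eta_r}-U_{\eta_b},\nabla\phi^{\eta_b}\ra.
$$
The first bound follows from $\|f_r\|_\infty\le Cd$.

For the second bound, note that $\mu^{\eta_r}(f_r)=0$, by (\ref{D2}) for the constant paths $\eta_r,\eta_b$ and the function $G_{\eta_b}$. Mollify $\nabla\phi^{\eta_b}$ at scale $d$ in the definition of $f_r$, and call the result $\tilde f_r$. By (\ref{hol}), $\|f_r-\tilde f_r\|_\infty\le Cd^{1+\alpha}$. Moreover $\|\tilde f_r\|_\infty\le Cd$ and $\Lip(\tilde f_r)\le C$. Now (\ref{D2}), Lemma \ref{grad} and (\ref{int}) give
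$$
|(\mu^{\eta^I}_r-\mu^{\eta_r})(\tilde f_r)|\le Cd\int_0^\infty\min\{1,d\,t^{-1/\alpha}\}\dif t\le Cd^{1+\alpha}.
$$
Thus $|\mu^{\eta^I}_r(f_r)|\le Cd^{1+\alpha}$, as required.
\end{proof}

We apply these facts to the stopped paths $\eta=\check v_{\cdot\wedge t}$ with $0\le t\le N$. For them,
\begin{equation}\label{stop}
\Big|\int_0^t\Gamma_s(\check v)\dif s-J_{[0,N]}\Big|=|(\mu^\eta_t-\mu^{\eta_t})(\phi^{\eta_t})|\le C.
\end{equation}
Let $\osc(I)$ be the oscillation of $\check v$ on $I$. It dominates the oscillation of every stopped path, so bounds in terms of it are uniform in $t$. By Doob's inequality,
\begin{equation}\label{osc2}
\mE\osc(I)^2\le C\e|I|.
\end{equation}

\subsection{The case $\alpha\le1/2$}

First let $\alpha<1/2$. For $I=[a,b]\subset[0,N]$ and $h:=\e|I|$, Gronwall's inequality gives
$$
\osc(I)\le C\Big(h(1+|\check v_a|)+\sup_{s\in I}|\check L_s-\check L_a|\Big).
$$
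By $(\mathbf H_3)$, for $0<p<\beta$ the conditional expectation of $\osc(I)^p$ given both noises up to time $a$ is at most $Ch^{p/\beta}(1+|\check v_a|)^p$. We use this first on $I^+$ and then on $I^-$. With (\ref{osc2}) it gives
\begin{align*}
\mE\big[\osc(I^-)\osc(I^+)^{2\alpha}\big]&\le Ch^{2\alpha/\beta}\,\mE\big[\osc(I^-)\big(1+|\check v_a|+\osc(I^-)\big)\big]\\
&\le Ch^{(1+2\alpha)/\beta}.
\end{align*}
Let $\mathcal D_j$ be the partition of $[0,N]$ into $2^j$ equal intervals. For every $q$,
$$
D_{[0,N]}=\sum_{I\in\mathcal D_q}D_I+\sum_{j<q}\sum_{I\in\mathcal D_j}\delta D_I.
$$
By (\ref{dD}) and (\ref{P2}), $|\delta D_I|\le C\osc(I^-)\osc(I^+)^{2\alpha}$. Hence, by (\ref{Q1}) and (\ref{stop}),
\begin{equation}\label{sum}
\mathcal B\le C+\mE\sup_{t\le N}\sum_{I\in\mathcal D_q}|D_I|+C\sum_{j<q}2^{j(1-(1+2\alpha)/\beta)}.
\end{equation}

If $\beta<1+2\alpha$, the last sum is bounded. The middle term is at most $CN2^{-q/2}$, by Lemma \ref{base} and (\ref{osc2}). Letting $q\to\infty$ gives $\mathcal B\le C$.

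If $\beta>1+2\alpha$, the second bound of Lemma \ref{base} shows that the middle term is at most $CN2^{-q(1+\alpha)/\beta}$. Choose $2^{-q}$ within a factor two of $\e^{\beta/(\beta-\alpha)}$. Then the last two terms of (\ref{sum}) are both $O(\e^{\kappa-1})$, which proves the upper bound in Theorem \ref{main}(ii).

This estimate of $\mathcal B$, including (\ref{P2}) and Lemma \ref{base}, uses $\alpha$ only through $k(t)\le Ct^{-1/\alpha}$. That inequality remains true when $\alpha$ on the right is replaced by any $\alpha'\in(0,\alpha)$. Taking $\alpha'$ close to $\alpha$ proves the upper bound in (iii), and the one in (i) for $\alpha=1/2$.

\subsection{The case $\alpha>1/2$}

We show that $\mathcal B\le C$ without using $(\mathbf H_3)$. Increasing $T$ by a factor of at most two, we may assume that $N$ is a power of two. We first treat the Riemann sums of $Q$. By (\ref{P1}) for constant paths,
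\begin{equation}\label{Q2}
|Q(y,z)-Q(y',z)-Q(y,z')+Q(y',z')|\le C|y-y'||z-z'|.
\end{equation}

\begin{lemma}\label{para}
There are a function $f$ with $\|f\|_\infty\le C$ and vector fields $\theta_j$, $j\ge-1$, with $\|\nabla^i\theta_j\|_\infty\le C2^{j(i-1)}$ for $i=0,1,2$, such that
$$
\Big|Q(y,y')-f(y')+f(y)-\frac12\sum_{j\ge-1}\la\theta_j(y)+\theta_j(y'),y'-y\ra\Big|\le C|y-y'|^2.
$$
\end{lemma}
\begin{proof}
By (\ref{Q1}) and (\ref{Q2}), $Q$ is continuous. For compactly supported signed measures put $[\nu,\nu']:=\iint Q(y,z)\nu(\dif y)\nu'(\dif z)$. If both have total mass zero and their supports have diameters $r,r'$, then (\ref{Q2}) gives
\begin{equation}\label{rule}
|[\nu,\nu']|\le Crr'\|\nu\|_{TV}\|\nu'\|_{TV}.
\end{equation}
Let $\varrho$ be a smooth probability density supported in the unit ball. Let $\varrho^y_j$ have density $2^{jm}\varrho(2^j(\cdot-y))$, and put $\pi^y_j:=\varrho^y_{j+1}-\varrho^y_j$. For $j\ge0$ set
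\begin{gather*}
\omega_j(y):=[\varrho^y_j,\nabla_y\varrho^y_j],\qquad f_j(y):=[\varrho^y_j,\pi^y_j],\\
\theta_j(y):=[\pi^y_j,\nabla_y\varrho^y_{j+1}]-[\nabla_y\varrho^y_j,\pi^y_j].
\end{gather*}
Let $\theta_{-1}:=\omega_0$ and $f:=\sum_{j\ge0}f_j$. Then $\omega_{j+1}-\omega_j=\theta_j+\nabla f_j$. The bounds on $\theta_j$ follow from (\ref{rule}), and from (\ref{Q1}) for $j=-1$. Also $|f_j|\le C2^{-j}$ by (\ref{Q1}).

The assertion is clear if $d:=|y-y'|$ is zero or exceeds $1$. Otherwise choose $q\ge0$ with $2^{-q-1}<d\le2^{-q}$, and put $y_t:=y+t(y'-y)$. Three applications of (\ref{rule}) give
\begin{align*}
Q(y,y')=[\delta_y,\delta_{y'}-\delta_y]&=[\varrho^y_q,\delta_{y'}-\delta_y]+O(d^2),\\
[\varrho^y_q,\varrho^{y'}_q-\varrho^y_q]&=\int_0^1\la\omega_q(y_t),y'-y\ra\dif t+O(d^2),\\
[\varrho^y_q,\delta_z-\varrho^z_q]=\sum_{j\ge q}[\varrho^y_q,\pi^z_j]&=\sum_{j\ge q}f_j(z)+O(d^2),\qquad z\in\{y,y'\}.
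\end{align*}
Combining them, we find
$$
Q(y,y')=f(y')-f(y)+\sum_{-1\le j<q}\int_0^1\la\theta_j(y_t),y'-y\ra\dif t+O(d^2).
$$
The trapezoidal rule for these integrals has total error at most $C\sum_{j<q}2^jd^3\le Cd^2$. Adding the terms with $j\ge q$ costs at most $C\sum_{j\ge q}2^{-j}d\le Cd^2$.
\end{proof}

\begin{lemma}\label{riem}
We have $\mE\max_{q\le N}\big|\sum_{0\le i<q}Q(\check v_i,\check v_{i+1})\big|\le C$.
\end{lemma}
\begin{proof}
Put $\Delta_i:=\check L_i-\check L_{i-1}$ for $1\le i\le N$. These variables are centered, independent and identically distributed, and $\mE|\Delta_i|^2+\mE|\Delta_i|^4\le C\e$. We first note that, for every bounded measurable vector field $g$ and $p\le N$,
\begin{equation}\label{back}
\mE\max_{q\le p}\Big|\sum_{i=1}^q\la g(\check L_i)-g(\check L_{i-1}),\Delta_i\ra\Big|\le C\|g\|_\infty\sqrt{p\e}.
\end{equation}
Indeed, the terms $\la g(\check L_{i-1}),\Delta_i\ra$ are martingale differences. By exchangeability, $\mE[\Delta_i\,|\,\check L_i,\dots,\check L_p]=\check L_i/i$. So the terms $\la g(\check L_i),\Delta_i-\check L_i/i\ra$ are martingale differences in reversed time. Doob's inequality and $\sum_{i\le p}\mE|\check L_i|/i\le C\sqrt{p\e}$ prove (\ref{back}).

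Now apply Lemma \ref{para}. The terms with $f$ telescope, and the remainders have total mean at most $C$ by (\ref{osc2}). Replacing the increments $\check v_i-\check v_{i-1}$ by $\Delta_i$ in the scalar products costs at most $CK$. Fix $j$, and write $\theta:=\theta_j$ and $r:=2^{-j}$. The martingale $\sum_i\la\theta(\check v_{i-1}),\Delta_i\ra$ contributes at most $Cr$. It is therefore enough to prove the summable bound
\begin{equation}\label{scale}
\mE\max_{q\le N}\Big|\sum_{i=1}^q\la\theta(\check v_i)-\theta(\check v_{i-1}),\Delta_i\ra\Big|\le Cr^{1/3}.
\end{equation}

If $r^{4/3}\le\e$, the left side is at most $CNr\sqrt\e\le Cr^{1/3}$. Otherwise divide the steps into blocks of length $p:=\lceil r^{4/3}/\e\rceil$, the last one possibly shorter. There are at most $Cr^{-4/3}$ blocks. On a block starting at $a$, replace $\check v_i$ by $\check v_a+\check L_i-\check L_a$. This moves each point by at most $2Kr^{4/3}$. By the bounds on $\nabla\theta$ and $\nabla^2\theta$, the $i$-th term changes by at most
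$$
CK\big(r^{1/3}|\Delta_i|^2+\e|\Delta_i|\big).
$$
Since $\sum_i|\Delta_i|^2$ is bounded in $L^2$, the total mean change is at most $C(r^{1/3}+\sqrt\e)\le Cr^{1/3}$. After the replacement, (\ref{back}) applies conditionally on $\check v_a$ and bounds the contribution of each block by $Cr\cdot r^{2/3}$. Summing over the blocks proves (\ref{scale}).
\end{proof}

It remains to compare $J_{[0,N]}$ with these Riemann sums. For a stopped path $\eta$,
\begin{equation}\label{three}
J_{[0,N]}=\sum_{i<N}Q(\eta_i,\eta_{i+1})+\sum_{|I|\ge2}\delta J_I+\sum_{|I|\le1}\delta D_I,
\end{equation}
where $I$ runs over the dyadic subintervals of $[0,N]$. Here we used that $\sum_{I\in\mathcal D_q}|D_I|\to0$ as $q\to\infty$, which follows from Lemma \ref{base} because $\eta$ is c\`adl\`ag.

The first sum in (\ref{three}) differs from a partial sum in Lemma \ref{riem} by at most one bounded term.

In the second sum, the midpoints $s$ of the intervals are the integers $1,\dots,N-1$. By (\ref{dJ}) and (\ref{P1}),
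$$
|\delta J_I|\le C\int_0^\infty\!\!\int_0^\infty k(\tau+\tau')\osc([s-\tau,s])\osc([s,s+\tau'])\,\dif\tau\,\dif\tau'.
$$
By (\ref{osc2}), the right side has mean at most $C\e$. So this sum contributes at most $CN\e\le C$.

For the third sum, fix $0<\iota<\min\{1,2-1/\alpha\}$. In each product of (\ref{dD}), one of the two pairs of paths differs only during a time $|I|/2$. Hence (\ref{P1}) gives
$$
|\delta D_I|\le C\osc(I)^2\int_0^\infty k(\tau)(\tau\wedge|I|)\dif\tau\le C|I|^\iota\osc(I)^2.
$$
By (\ref{osc2}), the intervals of length $2^{-j}$ contribute at most $C2^{-j\iota}$ in mean, and this is summable. With (\ref{stop}) we conclude that $\mathcal B\le C$. This finishes the proof of Theorem \ref{main}. \qed

\section{The filtering for $\e=0$}\label{filsec}

In this section we transfer the results to nonlinear filters. Write $z=(u,v)$ and $\hat z=(\hat u,\hat v)$, with $\hat v_0=v_0$. The observation is
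$$
w_t=W_t+\int_0^tH(z_s)\dif s,
$$
where $W$ is a Brownian motion independent of $L^\alpha$ and $L$. Let $\mathcal W_t$ be the filtration of $w$, and put
$$
\mathcal Z_t:=\exp\Big\{\int_0^tH(z_s)\dif w_s-\frac12\int_0^t|H(z_s)|^2\dif s\Big\}.
$$
Define $\hat{\mathcal Z}_t$ by the same formula with $\hat z$ in place of $z$, and let $\mE'$ be the expectation under $\mathcal Z_T^{-1}\mQ$. Following the construction in \cite[Section 4]{Q}, the true and reduced filters are
$$
\Pi_t(\Phi):=\mE[\Phi(z_t)|\mathcal W_t],\qquad
\hat\Pi_t(\Phi):=\frac{\mE'[\Phi(\hat z_t)\hat{\mathcal Z}_t|\mathcal W_t]}{\mE'[\hat{\mathcal Z}_t|\mathcal W_t]}.
$$

\begin{theorem}\label{filt}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. Let $H,\Phi$ be bounded and Lipschitz, and let $1\le p<\infty$. The constants below may also depend on $H,\Phi,p$, and $\e$ is small.
\begin{itemize}
\item[(i)] For $t\le T$, $\|\Pi_t(\Phi)-\hat\Pi_t(\Phi)\|_{L^p(\mQ)}\le C(\sqrt\e+e^{-ct/\e})$.
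\item[(ii)] If $H$ and $\Phi$ depend only on $v$, this error is at most $C\sE(\e)$.
\item[(iii)] Let $n\ge2$, $m=3$, $A=-I$, $B=0$ and $L=(L^1,0,0)$. Assume $(\mathbf H_4)$ with $\mathbf e=\mathbf e_1$, and $\beta\ne1+2\alpha$. There are a pair $(U,V)$ satisfying $(\mathbf H_2)$ and a function $\Phi(v)$, all independent of $\e$, with the following property. For each small $\e$ there is $v_0$ with $|v_0|\le1$ such that, for every $H=H(v^1)$,
$$
\max_{t\in\{T/2,T\}}\mE|\Pi_t(\Phi)-\hat\Pi_t(\Phi)|\ge c\,\e^\kappa,
$$
where $\kappa$ is given by (\ref{kappa}).
\end{itemize}
\end{theorem}
\begin{proof}
Under $\mathcal Z_T^{-1}\mQ$, the process $w$ is a Brownian motion independent of the signal noises, whose law is unchanged. Condition on these noises. Then $\mathcal Z_t^{\pm1}$ and $\hat{\mathcal Z}_t^{\pm1}$ are bounded in every $L^q$, $q<\infty$, and the $L^q$ norm of $\mathcal Z_t-\hat{\mathcal Z}_t$ is at most $C\|H(z)-H(\hat z)\|_{L^2(0,t)}$. We apply Minkowski's inequality to the differences of the unnormalized filters and Jensen's inequality to the inverse of the denominator. The Kallianpur--Striebel formula and H\"older's inequality then give
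$$
\|\Pi_t(\Phi)-\hat\Pi_t(\Phi)\|_{L^p(\mQ)}\le C\,\mE|\Phi(z_t)-\Phi(\hat z_t)|+C\,\mE\|H(z)-H(\hat z)\|_{L^2(0,t)}.
$$
This proves (ii). For (i), by (\ref{xi}) and (\ref{Y}),
$$
|u_t-\hat u_t|\le e^{-\lambda t/\e}|u_0-\xi^{v_0}_0|+CY_{t/\e}+C|v_t-\hat v_t|.
$$
As $H$ and $\Phi$ are bounded, the first term may be truncated at $1$, and it contributes at most $C(e^{-ct/\e}+\sqrt\e)$. The others contribute at most $C\sqrt\e$, because $\mE Y_s^2\le C\e$ and Theorem \ref{main} gives $\sE(\e)\le C\sqrt\e$ in all cases.

We turn to (iii). If $\beta<1+2\alpha$, take the pair in Proposition \ref{rot} with $r=1$, and $v_0=0$. If $\beta>1+2\alpha$, choose $\varphi\in C_c^\infty((3/4,3/2))$ with $\varphi(1)=1$. Using (\ref{ripple}) with $\mathbf e'=\mathbf e_2$, set
$$
(U,V)(x,y):=\sum_{j\ge1}\varphi(2^jy^3)\,(U^{2^{-j}},V^{2^{-j}})(x,y).
$$
The summands have disjoint supports and size $O(c_*2^{-j})$, so $(\mathbf H_2)$ holds for small $c_*$. Take $v_0=(0,0,r)$, where $r=2^{-j}$ lies in the range of Theorem \ref{lower}. The third coordinate stays equal to $r$, so (\ref{lowR}) applies.

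In both cases $\mE\la\mathbf e_2,R_T-R_{T/2}\ra\ge c\e^\kappa$. The first and third coordinates of $v$ and $\hat v$ agree, and the coefficients do not depend on $y^2$. Thus $v^2_t-\hat v^2_t=\la\mathbf e_2,R_t\ra$, and $|v^2_t|,|\hat v^2_t|\le MT$. Choose a bounded smooth Lipschitz function $\Phi$ that equals the coordinate $y^2$ when $|y^2|\le MT$. Since $H=H(v^1)$, we have $\hat{\mathcal Z}=\mathcal Z$ and $\hat\Pi_t(\Phi)=\mE[\hat v^2_t|\mathcal W_t]$. Hence
$$
\mE\big[\Pi_t(\Phi)-\hat\Pi_t(\Phi)\big]=\mE\la\mathbf e_2,R_t\ra,
$$
and (iii) follows.
\end{proof}

\section{Conclusions}\label{con}

The manifold for $\e=0$ gives a convergent reduction and a convergent filter, provided that the slow equation is kept. Under $(\mathbf H_1)$--$(\mathbf H_4)$ and for $n\ge2$, the worst-case order of the slow error is $1$ when $\beta<1+2\alpha$ and $(1+\alpha)/(\beta-\alpha)$ when $\beta>1+2\alpha$. For Brownian slow noise the transition occurs at $\alpha=1/2$.

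Three questions are not settled here. On the line $\beta=1+2\alpha$ we have determined the error only up to a factor $\e^{-o(1)}$. For $n=1$ and $\beta>1+2\alpha$ our bounds do not match, because the construction needs a nonconstant local first integral of the linear flow. Finally, the lower bound for $\beta>1+2\alpha$ is a worst-case statement: either the coefficients or, for one fixed system, the initial value depend on $\e$. We have not determined the order when both are fixed.

\begin{thebibliography}{99}

\bibitem{B} J.-M. Bony, Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires, {\it Ann. Sci. \'Ecole Norm. Sup.}, 14(1981)209-246.

\bibitem{FLD} H. Fu, X. Liu and J. Duan, Slow manifolds for multi-time-scale stochastic evolutionary systems, {\it Comm. Math. Sci.}, 11(2013)141-162.

\bibitem{G} M. Gubinelli, Controlling rough paths, {\it J. Funct. Anal.}, 216(2004)86-140.

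\bibitem{HL} M. Hairer and X.-M. Li, Averaging dynamics driven by fractional Brownian motion, {\it Ann. Probab.}, 48(2020)1826-1860.

\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, {\it Ast\'erisque}, 157-158(1988)249-271.

\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, On Poisson equation and diffusion approximation 2, {\it Ann. Probab.}, 31(2003)1166-1192.

\bibitem{Q} H. Qiao, Effective filtering for multiscale stochastic dynamical systems driven by L\'evy processes, arXiv:1810.10370.

\bibitem{QZD} H. Qiao, Y. Zhang and J. Duan, Effective filtering on a random slow manifold, {\it Nonlinearity}, 31(2018)4649-4666.

\bibitem{SS} B. Schmalfu{\ss} and K. R. Schneider, Invariant manifolds for random dynamical systems with slow and fast variables, {\it J. Dynam. Differential Equations}, 20(2008)133-164.

\bibitem{SXX} X. Sun, L. Xie and Y. Xie, Strong and weak convergence rates for slow-fast stochastic differential equations driven by $\alpha$-stable process, arXiv:2004.02595.

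\bibitem{WW} F.-Y. Wang and J. Wang, Harnack inequalities for stochastic equations driven by L\'evy noise, {\it J. Math. Anal. Appl.}, 410(2014)513-523.

\bibitem{WR} W. Wang and A. J. Roberts, Slow manifold and averaging for slow-fast stochastic differential system, {\it J. Math. Anal. Appl.}, 398(2013)822-839.

\bibitem{Y} K. Yin, Strong and weak convergence rates for fully coupled multiscale stochastic differential equations driven by $\alpha$-stable processes, arXiv:2505.10229.

\bibitem{Yo} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, {\it Acta Math.}, 67(1936)251-282.

\bibitem{YHLD} S. Yuan, J. Hu, X. Liu and J. Duan, Slow manifolds for stochastic systems with non-Gaussian stable L\'evy noise, arXiv:1702.08213.

\bibitem{Z} X. Zhang, Derivative formulas and gradient estimates for SDEs driven by $\alpha$-stable processes, {\it Stochastic Process. Appl.}, 123(2013)1213-1228.

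\bibitem{ZQD} Y. Zhang, H. Qiao and J. Duan, Effective filtering analysis for non-Gaussian dynamic systems, arXiv:1803.07380.

\end{thebibliography}
\end{document}
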